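# A Direct Proof of the Rank Theorem for Finite Mixtures of Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sgouritsa, Janzing, Peters and Schölkopf identify the number of components of a mixture of product distributions with the tensor rank of its kernel embedding. We derive their theorem from a single identity. The proof covers exactly those kernels for which the theorem is true. These include the Gaussian kernel, but not every characteristic kernel. We also give a self-contained proof of the application to confounders that avoids Kruskal's theorem.

## 1 Introduction

A population that consists of several unobserved classes is often described by assuming that the measurements are independent within each class. Let $X_1,\ldots,X_d$, $d\ge2$, be real random variables that are jointly independent given a latent variable $Z$ with values $z^{(1)},\ldots,z^{(m)}$. Writing $p_i:=P(z^{(i)})>0$ and $P_{ij}:=P(X_j|z^{(i)})$, we have

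$$P(X_1,\ldots,X_d)=\sum_{i=1}^m p_i\prod_{j=1}^d P_{ij}. \tag{1}$$

The main theorem of Sgouritsa et al. (2013, Theorem 1), which we call the *rank theorem*, says that the kernel embedding of (1) has tensor rank $m$ if $P_{1j},\ldots,P_{mj}$ are linearly independent for every $j$.

Our proof rests on one observation: weighting $X_2,\ldots,X_d$ with suitable signed functions has the same effect on $X_1$ as conditioning on a class. Each class can thus be treated on its own, and no cancellation between classes has to be ruled out.

Section 2 contains this proof and determines the kernels for which the rank theorem holds. The later sections are not needed for it. Section 3 recovers the components and their weights, and Section 4 treats confounders.

## 2 Counting the Mixture Components

Allman et al. (2009) and Kasahara & Shimotsu (2014) relate $m$ to the rank of bivariate distributions and of matrices of cell probabilities, and Kwon & Mbakop (2021) relate it to the rank of an integral operator. The proof of Sgouritsa et al. (2013) is the closest to ours, since it also takes partial inner products of two decompositions of the embedding. Isolating one term by a dual vector, as we do, is a standard device of multilinear algebra (see, e.g., Landsberg, 2012). We compare the arguments after Theorem 1.

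### 2.1 Embedding the Mixture

Let $k$ be a bounded measurable kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x):=k(x,\cdot)$. The *mean map* (Smola et al., 2007) is the linear map $\mu(\nu):=\int\phi\,d\nu$ on finite signed measures. It satisfies

$$\langle\mu(\nu),f\rangle=\int f\,d\nu\quad(f\in\mathcal H),\qquad \|\mu(\nu)\|^2=\iint k\,d\nu\,d\nu. \tag{2}$$

The kernel is *characteristic* if $\mu$ is injective on probability distributions. It is *integrally strictly positive definite* (i.s.p.d.) if $\mu$ is injective on finite signed measures.

Choose a kernel $k_j$ for each $X_j$, with corresponding $\mathcal H_j$, $\phi_j$ and $\mu_j$, and put $u_{ij}:=\mu_j(P_{ij})$. By (1), the embedding of the joint distribution is

$$\mathcal U:=\mathbb E\Big[\bigotimes_{j=1}^d\phi_j(X_j)\Big]=\sum_{i=1}^m p_i\bigotimes_{j=1}^d u_{ij}. \tag{3}$$

Its *tensor rank* is the least $r$ for which there are $v_{sj}\in\mathcal H_j$ with

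$$\mathcal U=\sum_{s=1}^r\bigotimes_{j=1}^d v_{sj}. \tag{4}$$

**Assumption 1 (kernels)** *At least two of the kernels, say $k_1$ and $k_2$, are i.s.p.d., and no $\mu_j$ maps a probability distribution to zero.*

Section 2.3 shows that Gaussian kernels satisfy this assumption and that the rank theorem fails for every choice of kernels that violates it.

Sgouritsa et al. require (1) to have a Lebesgue density, which we do not need. If it is imposed, read "distribution" and "signed measure" throughout Section 2 as ones that have a density. All statements and proofs then remain valid.

### 2.2 Reading the Number of Components from the Embedding

As in Sgouritsa et al. (2013), we say that a conditional $P(A|B)$ has *full rank* if the distributions $P(A|b)$, indexed by the values $b$ of $B$, are linearly independent.

**Theorem 1 (rank theorem)** *Under Assumption 1, if (1) holds and every $P(X_j|Z)$ has full rank, then $\mathcal U$ has tensor rank $m$. In fact, full rank is needed only for $j=1,2$.*

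**Proof.** In view of (3), it suffices to show that (4) forces $r\ge m$. For $j=1,2$, the vectors $u_{1j},\ldots,u_{mj}$ are linearly independent, since $\mu_j$ is linear and injective.

Fix $i$. Let $f_2$ be the component of $u_{i2}$ orthogonal to all $u_{l2}$ with $l\ne i$, and let $f_j:=u_{ij}$ for $j\ge3$. All these vectors are nonzero. Taking inner products with $f_2,\ldots,f_d$ in the last $d-1$ factors of (3) and (4) gives

$$\Big(p_i\prod_{j=2}^d\|f_j\|^2\Big)\,u_{i1}=\sum_{s=1}^r\Big(\prod_{j=2}^d\langle v_{sj},f_j\rangle\Big)\,v_{s1}. \tag{5}$$

Hence the $m$ independent vectors $u_{i1}$ lie in the span of the $r$ vectors $v_{s1}$, and $r\ge m$. □

Both sides of (5) equal $\mathbb E[\phi_1(X_1)f_2(X_2)\cdots f_d(X_d)]$. This is the weighting mentioned in the introduction.

The original proof is also short, so the gain lies in the steps that disappear. That proof assumes $r<m$ and chooses a vector $w$ orthogonal to all $v_{s1}$ but not to all $u_{i1}$. It then asserts that

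$$\sum_{i=1}^m p_i\langle u_{i1},w\rangle\bigotimes_{j=2}^d u_{ij}\ne0 .$$

Justifying this takes a second argument, omitted there, that the $m$ tensor products in this sum are linearly independent. The other usual route regards $\mathcal U$ as an operator between two groups of factors. It needs the same independence statement, a computation of the operator's rank, and a comparison of that rank with the tensor rank. Identity (5) needs none of these, because only one term survives on its left side.

### 2.3 Determining the Admissible Kernels

The following fact is known (Sriperumbudur et al., 2011). We include a proof without Fourier analysis.

**Lemma 1 (shift-invariant kernels)** *A characteristic kernel on $\mathbb R$ that depends only on $x-x'$ is i.s.p.d.*

**Proof.** Let $\mu(\nu)=0$ and let $\nu'$ be a shift of $\nu$. By (2), $\mu(\nu')=0$. Having total mass zero, $\nu-\nu'$ is a multiple of a difference of two distributions, so it vanishes because $k$ is characteristic. Thus $\nu$ is shift-invariant. Every bounded interval has infinitely many disjoint shifts and $\nu$ is finite, so $\nu=0$. □

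In particular, Assumption 1 holds for the Gaussian kernel, which is characteristic (Fukumizu et al., 2008) and is the kernel used in the experiments of Sgouritsa et al.

Their paper assumes only that the mean maps are injective on distributions. Taken literally, this is too weak. Given a characteristic kernel and a distribution $R$, the feature map $\phi(x)-\mu(R)$ defines another characteristic kernel, which embeds $R$ as zero. With this kernel, the product of $d$ copies of $R$ has $m=1$ and rank $0$. Characteristic kernels that annihilate a measure are discussed by Simon-Gabriel & Schölkopf (2016), and their tensor products by Szabó & Sriperumbudur (2018). The next result shows that Theorem 1 loses no generality.

**Theorem 2 (admissible kernels)** *Fix $k_1,\ldots,k_d$. The rank of $\mathcal U$ equals $m$ for all mixtures (1) with full rank conditionals if and only if Assumption 1 holds.*

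**Proof.** Sufficiency is Theorem 1. If some $\mu_j$ maps a distribution to zero, a product distribution with this factor has $m=1$ and rank $0$.

Suppose that this does not happen, but that $d-1$ of the kernels, say $k_2,\ldots,k_d$, are not i.s.p.d. For each $j\ge2$, take $\nu_j\neq0$ with $\mu_j(\nu_j)=0$. Its positive and negative parts are both nonzero. Normalizing them gives distinct distributions $P_{1j},P_{2j}$ with $u_{2j}=c_ju_{1j}$ for some $c_j>0$. Choose any distinct $P_{11},P_{21}$ and put $p_1=p_2=1/2$. Two distinct distributions are linearly independent, so all conditionals have full rank and $m=2$. However,

$$\mathcal U=\tfrac12\,(u_{11}+c_2\cdots c_d\,u_{21})\otimes u_{12}\otimes\cdots\otimes u_{1d}$$

has rank at most $1$. □

Any characteristic kernel $k$ can be repaired by passing to $k+1$. This adds the squared total mass of $\nu$ to the squared norm in (2), which makes the kernel i.s.p.d.

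## 3 Recovering the Components and Their Weights

For $d\ge3$, Allman et al. (2009) deduce the uniqueness of (1) from the theorem of Kruskal (1977), of which Landsberg (2009) and Rhodes (2010) give shorter proofs. With full rank conditionals, an older special case suffices, usually credited to Jennrich (see Harshman, 1970). We prove it directly for measures, following the classical idea of locating the product elements in a span of slices. The second paragraph of the proof is also a special case of Theorem 1 of Kanamori et al. (2026), which is stated there for densities.

**Theorem 3 (uniqueness of the mixture)** *Let $d\ge3$ and let (1) hold with full rank conditionals. Every representation of $P(X_1,\ldots,X_d)$ as a mixture of at most $m$ product distributions equals (1) up to the order of the terms.*

**Proof.** Put $Q_i:=\prod_{j\ge2}P_{ij}$, and use primes for a second representation with $r\le m$ terms. For every Borel set $A$,

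$$\sum_{i=1}^m p_iP_{i1}(A)\,Q_i=\sum_{s=1}^r p'_sP'_{s1}(A)\,Q'_s. \tag{6}$$

The vectors $(p_iP_{i1}(A))_{i\le m}$ span $\mathbb R^m$, since a nonzero vector orthogonal to all of them would give a linear relation among the $P_{i1}$. So every $Q_i$ lies in the span of the $Q'_s$. The $Q_i$ are linearly independent because their $X_2$-marginals are. Therefore $r=m$, and the two families are bases of the same space.

Write $Q'_s=\sum_ic_iQ_i$. Since $X_2$ and $X_3$ are independent under $Q'_s$, all Borel sets $B,C$ satisfy

$$\sum_ic_iP_{i2}(B)\,P_{i3}(C)=\sum_ic_iP_{i2}(B)\,P'_{s3}(C).$$

By linear independence of the $P_{i2}$, we have $P_{i3}=P'_{s3}$ whenever $c_i\ne0$. The $P_{i3}$ are distinct, so only one $c_i$ is nonzero, and it equals $1$ by comparing total masses.

After reordering, $Q'_i=Q_i$ for all $i$. Now (6) gives $p_iP_{i1}=p'_iP'_{i1}$, and hence $p_i=p'_i$ and $P_{i1}=P'_{i1}$. □

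## 4 Causality: Recovering a Hidden Common Cause

Sgouritsa et al. (2013, Theorem 5) infer a confounder from a finite rank. Their argument passes through a rank theorem for infinite $Z$, a marginalization lemma for full rank conditionals, and a result on cause-effect pairs. We replace these steps by one conditional expectation.

Let the observed variables $Y_1,\ldots,Y_d$ have a joint density. The causal DAG contains these variables and at most one hidden variable $W$, which has no parents and takes values in a standard Borel space. We assume the causal Markov condition and write $PA_j$ for the parents of $Y_j$. In this section all kernels are continuous and i.s.p.d., as Gaussian kernels are. Continuity makes each $\mathcal H_j$ separable.

**Assumption 2 (full rank mechanisms)** *For every $j$, if $\nu$ is a finite signed measure on the values of $PA_j$ that is concentrated on finitely many values of the observed parents, then $\int P(Y_j|pa)\,\nu(d\,pa)=0$ implies $\nu=0$.*

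If $W$ is finite or absent, this is exactly the assumption of Sgouritsa et al. that each $P(Y_j|PA_j)$ has full rank. For infinite $W$, it also counts integrals over $W$ as linear combinations. Example 1 shows that finite combinations are not enough.

**Theorem 4 (hidden common cause)** *Let $Y_1,\ldots,Y_d$, $d\ge3$, be pairwise dependent, let Assumption 2 hold, and let their joint embedding have finite rank $r$. Then the DAG consists exactly of the arrows $W\to Y_j$, $1\le j\le d$. Up to a null set, $W$ takes $r$ values, and the observed distribution determines $P(Y_1,\ldots,Y_d,W)$ up to relabeling them.*

**Proof.** Take a decomposition (4) and put $V_j:=\operatorname{span}\{v_{1j},\ldots,v_{rj}\}$. For $h\in V_j^\perp$ and $f_l\in\mathcal H_l$, taking inner products in (4) gives

$$\mathbb E\Big[h(Y_j)\prod_{l\ne j}f_l(Y_l)\Big]=0.$$

We extend this one coordinate at a time, as in Gretton (2015). As a function of a single $f_l$, the expectation is an integral against a finite signed measure. By (2), this measure has embedding zero, so it vanishes. We may therefore replace the $f_l$ successively by indicators of arbitrary Borel sets. It follows that

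$$\mathbb E\big[h(Y_j)\,\big|\,(Y_l)_{l\ne j}\big]=0\qquad\text{for all }h\in V_j^\perp. \tag{7}$$

Suppose that $Y_j$ has a nonempty vector $T$ of observed parents. Condition (7) on $T$ and let $h$ run through a countable dense subset of $V_j^\perp$. This shows that $\mu_j(P(Y_j|t))\in V_j$ for almost every $t$, and hence for infinitely many $t$, because $T$ has a density. These vectors are linearly independent, by injectivity of $\mu_j$ and by Assumption 2 applied to combinations of the mutually singular measures $P(PA_j|t)$. This contradicts $\dim V_j\le r$.

So there are no arrows between observed variables. An observed variable without parents would then be independent of the others. Hence $W$ exists and is the only parent of every $Y_j$.

For $h\in V_1^\perp$, conditional independence given $W$ and (7) yield

$$\int P(Y_2|w)\,\mathbb E[h(Y_1)|w]\,P(dw)=0.$$

By Assumption 2, $\mathbb E[h(Y_1)|W]=0$ almost surely. As before, $\mu_1(P(Y_1|w))\in V_1$ for almost every $w$, and linear independence allows at most $r$ such values. Thus (1) holds with $Z=W$, and Theorems 1 and 3 give the remaining claims. □

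**Example 1 (infinite confounder)** We construct a model in which every $P(Y_j|PA_j)$ has full rank and the embedding has finite rank, although $Y_1\to Y_2$.

Let $W=(Z,\varepsilon)$ consist of a fair bit $Z$ and fair signs $\varepsilon_1,\varepsilon_2,\ldots$, all independent. For finite $I\subset\mathbb N$, write $\varepsilon_I:=\prod_{n\in I}\varepsilon_n$. We use the following noise variables, independent of one another and of $W$:

- nonempty finite sets $I_1,I_2,I_3\subset\mathbb N$ with $\max I_j\equiv j \pmod 3$, each such set having positive probability;
- a rational number $q$, each rational having positive probability;
- variables $N_1,N_2,N_3$, uniform on $[0,1)$.

Let $\operatorname{code}$ map tuples injectively to integers, put $\operatorname{sgn}(0):=1$, and define

$$\begin{aligned}
Y_j&:=\operatorname{code}(Z,I_j,\varepsilon_{I_j})+N_j\qquad(j=1,3),\\
Y_2&:=\operatorname{code}\big(Z,I_2,q,\varepsilon_{I_2}\operatorname{sgn}(Y_1-q)\big)+N_2 .
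\end{aligned}$$

Given $Z$ and the noise, the three $\varepsilon_{I_j}$ are independent fair signs, since the $I_j$ have different maxima. This remains true after multiplying the second by a function of the first. Hence the $Y_j$ are independent given $Z$, and their embedding has rank at most $2$. They are pairwise dependent because each of them determines $Z$.

To check full rank, suppose that $\sum_a\alpha_aP(Y_2|y_a,z_a,\varepsilon^a)=0$ for finitely many distinct values $(y_a,z_a,\varepsilon^a)$ of $(Y_1,W)$, and fix an index $b$. Subtracting the probabilities of two codes that differ only in the sign gives

$$\sum_{a:\,z_a=z_b}\alpha_a\,\varepsilon^a_I\operatorname{sgn}(y_a-q)=0$$

for all rational $q$ and all $I$ with $\max I\equiv2\pmod 3$. Take the difference for two rationals just below and just above $y_b$. This leaves $\sum_a\alpha_a\varepsilon_I^a=0$, summed over those $a$ with $(y_a,z_a)=(y_b,z_b)$. Choose $L\equiv2\pmod3$ so large that the remaining sequences $\varepsilon^a$ differ pairwise before position $L$. Multiplying by $\varepsilon^b_I$ and summing over all $I$ with maximum $L$ gives

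$$0=\sum_a\alpha_a\,\varepsilon^a_L\varepsilon^b_L\prod_{n<L}(1+\varepsilon^a_n\varepsilon^b_n)=2^{L-1}\alpha_b .$$

So $P(Y_2|Y_1,W)$ has full rank. The same computation without $q$ applies to $P(Y_1|W)$ and $P(Y_3|W)$.

Thus Theorem 5 of Sgouritsa et al. fails for infinite $W$ if full rank refers only to finite linear combinations. Omitting the factor $\operatorname{sgn}(Y_1-q)$ shows the same for their Lemma 1 on infinite $Z$. Finite confounders, which are the target of their method, are not affected.

## 5 Conclusion

We proved the rank theorem by isolating one class at a time, which reduces it to identity (5) and a count of dimensions. The condition on the kernels that this proof uses is also necessary. Together with an elementary uniqueness argument, the same partial inner products identify a hidden common cause.
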